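# Minimax Rates and the Limits of Adaptation for the Functional Central Quantile Subspace

Claude

*Autonomous unpublished manuscript*

*Abstract:* The functional central quantile subspace collects the linear features of a random curve on which a given conditional quantile depends. The existing error bound for its estimation is $n^{-1/12}$ at best. We determine the minimax exponent when the dimension $d$ is known, the covariance eigenvalues are of order $j^{-\alpha}$, and the directions satisfy a source condition of order $r$. The conditional density is bounded, positive near the quantile and $\gamma$-Hölder in the response, with $\gamma\in[0,1]$ known. The link is nondegenerate and has smoothness $s\ge\max(2,\gamma d)$. Bounds on the densities of low-dimensional projections replace the linearity condition. With $\nu=\alpha(2r+1)$ and $\kappa=\min\{\nu/(2\nu+2),\,s(1+\gamma)/(2s+d)\}$, the rate is $n^{-\kappa}$ for the sufficient predictors and $n^{-2r\kappa/(2r+1)}$ for the directions. The bounds match up to constants when the first term attains the minimum, and up to logarithms otherwise. For the predictors, one estimator adapts to $(\alpha,r,s)$ over any compact range. For the directions, adaptation over all compact ranges with $s\ge s_0$, where $s_0\ge\max(2,d)$, is possible if and only if $4s_0\gamma\ge d$. The estimator is a theoretical construction based on an exhaustive search.

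*Key words and phrases:* adaptation, conditional quantiles, dimension reduction, functional data analysis, minimax rate.

## 1. Introduction

Curves recorded in neuroimaging, growth studies and energy monitoring are often used to predict a scalar outcome. Regression on such predictors is an ill-posed inverse problem, whose difficulty is well understood in linear models. Hall and Horowitz (2007) found the minimax rate for the slope in mean regression, and Kato (2012) did so in quantile regression (QR). Chen, Hall and Müller (2011) obtained polynomial rates for index models with an unknown link.

Sufficient dimension reduction looks for a few linear features that carry the information in the curve. Ferré and Yao (2003) introduced functional sliced inverse regression, and Li and Song (2022) developed a general operator formulation. Chen, Tian, Huang, Lin and Liu (2023) proved that, under linearity, coverage and eigenvalue spacing conditions, the functional central subspace has the same minimax rate as the linear model. Choi, Tang and Li (2026) sharpened the rates for nonlinear reduction. These results concern the entire conditional distribution.

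A single quantile may depend on fewer features. For vector predictors, see Luo, Li and Yin (2014), Kong and Xia (2014), and Christou (2020). Christou, Solea, Wang and Song (preprint), henceforth CSWS, introduced the *$\tau$th functional central quantile subspace* ($\tau$-FCQS), and Wang (2026) extended the framework to include categorical predictors. Theorem 5 of CSWS assumes linearity and a consistent initial estimate of the central subspace. It bounds the errors of the directions and of the sufficient predictors by $O_p(n^{-1/2}\epsilon_n^{-5/2})+O(\epsilon_n^{1/2})$, which is $n^{-1/12}$ for the best ridge parameter $\epsilon_n$. We know of no published lower bound for this problem.

We make three contributions, all under Assumptions 1–3 below.

1. We find the minimax exponents for the predictors and the directions when $s\ge\max(2,\gamma d)$. Besides the regime of the linear model, there is a slower regime governed by the link and the conditional density.
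2. We attain the rate for the predictors without knowing the eigenvalue decay or the smoothness of the directions and the link, within any compact range.
3. We find the exact condition, $4s_0\gamma\ge d$, under which the same can be done for the directions over links of smoothness at least $s_0\ge\max(2,d)$. When it fails, a union of two model classes can be harder, by a power of $n$, than either class.

Several tools come from earlier work. Estimation through pairwise tests is due to Le Cam (1973) and Birgé (2006). Our test statistic is a local form of the density-weighted score of partially linear QR (Lee, 2003), computed from independent subsamples in the spirit of Newey and Robins (2018). Checking a pilot fit by a quadratic statistic follows Robins and van der Vaart (2006), and the covariance argument uses the effective dimension of Caponnetto and De Vito (2007). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and chi-square bounds for mixtures (Ingster and Suslina, 2003).

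Section 2 fixes notation and Section 3 describes the model. Section 4 constructs the estimator, and Section 5 states the asymptotic results. All proofs are in the Supplementary Material that follows.

## 2. Basics on covariance operators and subspace distances

Let $\mathscr H$ be an infinite-dimensional separable Hilbert space, such as a direct sum of function spaces. Let $X$ be a random element of $\mathscr H$ with $E(X)=0$ and $E\|X\|^2<\infty$. Its covariance operator is $\Sigma=\sum_j\lambda_j\phi_j\otimes\phi_j$, with decreasing eigenvalues. Replacing $\mathscr H$ by the closure of the range of $\Sigma$, we take $\Sigma$ to be injective. Put $\|b\|_\Sigma^2=\langle b,\Sigma b\rangle=\mathrm{var}\langle b,X\rangle$. A *standardized projection* is a vector $(\langle b_1,X\rangle,\dots,\langle b_k,X\rangle)$ with identity covariance matrix.

The distance between two $d$-dimensional subspaces is the operator norm of the difference of their orthogonal projections. It equals the sine of their largest principal angle, and also the largest distance from a unit vector of one subspace to the other. We write $\ell_{\mathscr H}$ and $\ell_\Sigma$ for this distance under $\|\cdot\|$ and $\|\cdot\|_\Sigma$. The first compares directions, and the second compares sufficient predictors. The multiple correlation used by CSWS satisfies $\ell_\Sigma^2\le d-\mathrm{mcorr}\le d\,\ell_\Sigma^2$.

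A function has Hölder norm of order $s$ at most $K$ if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $K$, and the highest ones are $(s-\lceil s\rceil+1)$-Hölder with constant $K$. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive constants that may change from line to line.

## 3. Basics on the $\tau$th functional central quantile subspace

Fix $\tau\in(0,1)$, an integer $d\ge1$, $\gamma\in[0,1]$, and constants $K\ge1$ and $\varrho>0$. These are treated as known. We observe $n$ independent copies of $(X,Y)$, with fully observed curves. Let $Q_\tau(Y|X)$ be the $\tau$th conditional quantile.

**Assumption 1.** For some $\alpha>1$, $K^{-1}j^{-\alpha}\le\lambda_j\le Kj^{-\alpha}$ for all $j$. Every standardized projection $Z$ of dimension at most $2d+1$ has a density satisfying
$$K^{-1}1\{|z|\le3\varrho\}\le p_Z(z)\le K(1+|z|)^{-6}.$$

**Assumption 2.** $Q_\tau(Y|X)=g\{L(X)\}$, where $L(X)=(\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle)$ is standardized and $\|\Sigma^{-r}\beta_j\|\le K$ for some $r>0$. On the ball $|u|\le3\varrho$, the link $g$ has Hölder norm of order $s\ge2$ at most $K$. Moreover,
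$$\max_{|u|\le\varrho}|\mathbf e^\top\nabla g(u)|\ge K^{-1}\quad\text{for every unit vector }\mathbf e\in\mathbb R^d.\tag{3.1}$$

**Assumption 3.** Given $X=x$, $Y$ has a density $f(y|x)\le K$ such that $|f(y|x)-f(y'|x)|\le K|y-y'|^\gamma$, and $f(y|x)\ge K^{-1}$ whenever $|y-Q_\tau(Y|x)|\le K^{-1}$.

Let $\mathcal P(\alpha,r,s)$ be the class of laws satisfying these assumptions. The target is $\mathscr S=\mathrm{span}(\beta_1,\dots,\beta_d)$. The link is unrestricted outside a ball, the density need not be smooth in $x$, and the central subspace may be infinite-dimensional. For $\gamma=0$ the Hölder condition on $f$ is vacuous. The projection bounds hold for Gaussian $X$, and they do not require ellipticity.

**Remark 1.** The space $\mathscr S$ is the $\tau$-FCQS whenever the latter exists. Indeed, suppose that the quantile is a function of a standardized projection $U$ on a subspace $\mathscr T$ of dimension at most $d$. Complete $U$ to a standardized projection $(U,V)$ on $\mathscr T+\mathscr S$. Then $L(X)=MU+\Theta V$, where $(M,\Theta)$ has orthonormal rows. By Assumption 1, $g(Mu+\Theta v)$ does not depend on $v$ in the ball of radius $3\varrho$. Hence $\Theta^\top\nabla g=0$ on the ball of radius $\varrho$. By (3.1), $\Theta=0$, so $\mathscr T=\mathscr S$.

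**Remark 2.** We do not refine the estimator of CSWS, because its population limit need not lie in $\mathscr S$. Their recursion gives $b_j=E(\langle b_{j-1},X\rangle X)=\Sigma^jb_0$, and their directions solve $Bv=\lambda\Sigma v$ with $B=\sum_{j=0}^mb_j\otimes b_j$. Take a Gaussian linear model with $\lambda_1=1/2$, $\lambda_2=1/4$ and slope $\beta=\phi_1+\phi_2$, so that $b_0=\beta$. Then
$$\frac{\langle B\beta,\phi_i\rangle}{\langle\Sigma\beta,\phi_i\rangle}=\sum_{j=0}^m(2^{-j}+4^{-j})\lambda_i^{j-1}$$
is below 5 for $i=1$ and at least 8 for $i=2$. Thus $\beta$ is not a solution for any $m$.

## 4. Estimation by pairwise comparison

### 4.1 The Methodology

Let $\Xi$ be a compact set of values $(\alpha,r,s)$ with $\alpha>1$, $r>0$ and $s\ge\max(2,\gamma d)$. It may be a single point. Define
$$\nu=\alpha(2r+1),\quad\theta=\frac{2r}{2r+1},\quad\kappa_1=\frac{\nu}{2(\nu+1)},\quad\kappa_2=\frac{s(1+\gamma)}{2s+d},\quad\kappa=\min(\kappa_1,\kappa_2).$$
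Let $\underline\nu$ be the smallest $\nu$ and $\bar s$ the largest $s$ on $\Xi$.

Consider a candidate subspace $\mathscr T$ with predictors $U$, and a rival $\mathscr T'$ that adds predictors $V$. If $\mathscr T$ is correct, two groups of observations defined by $V$ have the same quantile curve in $U$. If $\mathscr T'$ is correct, two suitable groups have curves that differ in proportion to the distance between the subspaces. This leads to a two-sample problem.

Let groups $j=0,1$ be independent Poisson processes on $[0,1]^d\times\mathbb R$ with intensities $N\pi_j(u)f_j(y|u)$, where $f_j(\cdot|u)$ is a density with distribution function $F_j(\cdot|u)$. Call the problem *$K_1$-regular* if:

- $K_1^{-1}\le\pi_j\le K_1$, $f_j\le K_1$, and $f_j$ is $\gamma$-Hölder in $y$ with constant $K_1$;
- there is a function $G$, with Hölder norm of order $s$ at most $K_1$, such that $f_0(y|u)\ge K_1^{-1}$ for $|y-G(u)|\le K_1^{-1}$.

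Put $R_j(u)=\tau-F_j\{G(u)|u\}$. For $t\in(0,1]$ and a small constant $c_*$, we test
$$H_0:\ |R_0|\le c_*t,\ |R_1|\le c_*t\qquad\text{against}\qquad H_1:\ |R_0|\le c_*t,\ t\le R_1\le K_1t.$$

### 4.2 Population Level

For a cube $I$, let $p_I(u)\in\mathbb R^q$ list the monomials of degree at most $\bar s$, in coordinates that map $I$ onto $[0,1]^d$. Set
$$x_0(u)=(p_I(u)^\top,0)^\top,\qquad x_1(u)=(0,\dots,0,1)^\top,\qquad\mu_j(du)=\pi_j(u)\,du/|I|,$$
where $|I|$ is the volume. Let $\tilde G$ be a pilot polynomial of degree at most $\bar s$ on $I$. For $\eta>0$, let $\omega_j(u)=\eta^{-1}[F_j\{\tilde G(u)+\eta|u\}-F_j\{\tilde G(u)|u\}]$, and define
$$\mathbf c_l=\sum_{j=0}^1\int_Ix_j\,p_{I,l}\,\omega_j\,d\mu_j\quad(l\le q),\qquad\mathbf c_{q+1}=\sum_{j=0}^1\int_Ix_j\,[\tau-F_j\{\tilde G(u)|u\}]\,d\mu_j.$$
Taking a determinant removes the first-order effect of the pilot error.

**Lemma 1.** *In a $K_1$-regular problem, suppose that $G$ is uniformly within $\rho$ of a polynomial of degree at most $\bar s$ on $I$. Let $e_I=\sup_I|\tilde G-G|$ and $A_I=\int_Ip_Ip_I^\top\omega_0\,d\mu_0$. Then*
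$$\det(\mathbf c_1,\dots,\mathbf c_{q+1})=\det(A_I)\int_IR_1\,d\mu_1+O\{\|R_0\|_\infty+\rho+(\eta+e_I)^{1+\gamma}\}.$$
*Moreover, $0\le\det(A_I)\le C$, and $\det(A_I)\ge c$ if $\eta+e_I\le K_1^{-1}$.*

### 4.3 Sample Level

Suppose that $c_*t\ge N^{-1/2}$, and set $\eta=(c_*t)^{1/(1+\gamma)}$. For $1\le x\le N$, let $\mathcal D(x)$ be the dyadic partition of $[0,1]^d$ with $x\le N|I|<2^dx$. We use four partitions:

| Blocks | Pilot cubes | Check cubes | Comparison cubes |
|---|---|---|---|
| $\mathcal D(\eta^{-2-2\gamma})$ | $\mathcal D(\eta^{-2})$ | $\mathcal D(\eta^{-2+2\gamma})$ | $\mathcal D(\eta^{-1})$ |

The last two refine the second, which refines the first. Assign the observations at random to $q+4$ parts, which are then independent. For group 0 of a given part, let
$$\hat\Psi_I(a)=(N|I|)^{-1}\sum_{U_i\in I}p_I(U_i)\,[1\{Y_i\le p_I(U_i)^\top a\}-\tau].$$
With constants $A_0,A_1,c_0$, each block is processed as follows.

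1. *Pilot.* On each pilot cube, use part 1 to minimize $|\hat\Psi_I(a)|$ over $|a|\le A_0$. This gives a piecewise polynomial $\tilde G$.
2. *Check.* On each check cube, evaluate $\hat\Psi_I$ at the coefficients of $\tilde G$, once with part 2 and once with part 3. Let $W$ be the block average of the inner products of these two vectors.
3. *Comparison.* On each comparison cube, use a different remaining part for each of
$$\hat{\mathbf c}_l=\sum_{U_i\in I}x_{j(i)}(U_i)\,p_{I,l}(U_i)\,1\{0<Y_i-\tilde G(U_i)\le\eta\}\quad(l\le q),$$
$$\hat{\mathbf c}_{q+1}=\eta\sum_{U_i\in I}x_{j(i)}(U_i)\,[\tau-1\{Y_i\le\tilde G(U_i)\}],$$
where $j(i)$ is the group of observation $i$. Let $\xi$ be the block average of $\det(\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_{q+1})$.
4. *Vote.* The block votes for $H_1$ if $W\le A_1\eta^2$ and $\xi>c_0t/2$.

The test rejects $H_0$ if more than half of the blocks vote for $H_1$.

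**Proposition 1.** *Let $\max(2,\gamma d)\le s\le\bar s$. The constants $A_0,A_1,c_0,c_*$ and $c>0$ can be chosen, depending only on $K_1,\bar s,d,\gamma,\tau$, so that the following holds in every $K_1$-regular problem with $c_*t\ge N^{-1/2}$.*

*(i) If $c_*t\ge N^{-\kappa_2}$, both error probabilities are at most $\exp(-cNt^2)$.*

*(ii) If $s\ge d$ and $4s\gamma\ge d$, the probability of rejecting a true $H_0$ is at most $\exp(-cNt^2)$, with no further condition on $t$.*

Part (ii) is the purpose of the check. It keeps the test valid at separations too small for power to be guaranteed.

**Algorithm 1** (with constants $C_0,c_1,w,C_*$)

1. Split the sample into thirds. From the first, compute the average $\hat\Sigma$ of $X_i\otimes X_i$, and let $E_m$ be the span of its first $m$ eigenfunctions. Put $\bar m=\lfloor n^{1/(\underline\nu+1)}\rfloor$.
2. On $E_{\bar m}$, let $\|b\|_n^2$ be the average of $\langle b,X_i\rangle^2$ over the second third. Let $\mathrm{dist}_n$ and $\ell_n$ be the corresponding distances.
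3. For $d<m\le\bar m$, put $\sigma_m=(m/n)^{1/2}$ and $\nu_m=\log n/\log m-1$. Let $\mathcal N_m$ be a maximal $\sigma_m$-separated set, in $\ell_n$, of $d$-dimensional subspaces $\mathscr T\subset E_m$ satisfying
$$\mathrm{dist}_n(b,E_k)\le C_0k^{-\nu_m/2}\|b\|_n\qquad(b\in\mathscr T,\ 1\le k\le m).\tag{4.1}$$
Each member of $\mathcal N_m$ is a *candidate of level* $m$.
4. From the last third, retain a Poisson number of observations, with mean $n/4$.
5. Consider each ordered pair of candidates $\mathscr T,\mathscr T'$, of levels $m,m'$, with $D=\ell_n(\mathscr T,\mathscr T')\ge C_*\sigma_{\max(m,m')}$. Extend a $\|\cdot\|_n$-orthonormal basis of $\mathscr T$ to one of $\mathscr T+\mathscr T'$, and let $Z=(U,V)\in\mathbb R^{d+k}$ be the resulting predictors.
6. Take any two distinct cubes $I\times J_0$ and $I\times J_1$ of the grid of side $w$ that lie in $\{|z|\le2\varrho\}$. They define two groups. Rescale $I$ to $[0,1]^d$ and apply the test with $N=nw^{d+k}/4$ and $t=c_1D$. Say that $\mathscr T'$ *beats* $\mathscr T$ if any of these tests rejects.
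7. For $\mathscr T$ of level $m$, let $\mathrm{Cr}(\mathscr T)$ be the maximum of $C_*\sigma_m$ and the distances to the candidates that beat it. Return a minimizer $\hat{\mathscr S}$ of $\mathrm{Cr}$.

If a step is undefined, for example because the Poisson count exceeds the available sample, return an arbitrary subspace.

## 5. Asymptotic Theory

We begin with the upper bounds.

**Theorem 1.** *Let $\Xi$ be a compact subset of $\{\alpha>1,\ r>0,\ s\ge\max(2,\gamma d)\}$. The constants in Algorithm 1, and a constant $C$, can be chosen depending only on $\Xi,\tau,d,\gamma,K,\varrho$ so that the following holds. With probability tending to one, uniformly over $(\alpha,r,s)\in\Xi$ and $P\in\mathcal P(\alpha,r,s)$, the space $\hat{\mathscr S}$ has a basis $\hat\beta_1,\dots,\hat\beta_d$ such that:*

*(a) $\max_j\|\hat\beta_j-\beta_j\|_\Sigma\le Cn^{-\kappa}$ and $\ell_\Sigma(\hat{\mathscr S},\mathscr S)\le Cn^{-\kappa}$;*

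*(b) if $\nu=\underline\nu$, or if $s\ge d$ and $4s\gamma\ge d$, then also $\max_j\|\hat\beta_j-\beta_j\|\le Cn^{-\theta\kappa}$ and $\ell_{\mathscr H}(\hat{\mathscr S},\mathscr S)\le Cn^{-\theta\kappa}$.*

When $\Xi$ is a single point, both conclusions always hold. For a new curve $X$, part (a) gives $\langle\hat\beta_j-\beta_j,X\rangle=O_p(n^{-\kappa})$.

**Remark 3.** The operator $M_\tau$ of CSWS is bounded only if their initial direction lies in the range of $\Sigma^{1/2}$, so $r=1/2$ is a natural point of comparison. For $r\ge1/2$ and $s\ge\max(2,d)$, our rates are at least as fast as $n^{-1/3}$ for the predictors and $n^{-1/6}$ for the directions, against $n^{-1/12}$ for both. The assumptions are not nested. We drop linearity and the initial reduction, but impose projection density bounds and explicit spectral conditions.

These exponents cannot be improved.

**Theorem 2.** *Let $\alpha>1$, $r>0$ and $s\ge2$, and let $K$ be sufficiently large. There are constants $c,A>0$ such that, with $\underline\delta_n=\max\{n^{-\kappa_1},\,n^{-\kappa_2}(\log n)^{-A}\}$,*
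$$\liminf_{n\to\infty}\inf_{\tilde{\mathscr S}}\sup_{P\in\mathcal P(\alpha,r,s)}P\{\ell_\Sigma(\tilde{\mathscr S},\mathscr S)\ge c\,\underline\delta_n\}\ge\frac12,$$
*where the infimum is over all estimators. The same holds for the event $\ell_{\mathscr H}(\tilde{\mathscr S},\mathscr S)\ge c\,\underline\delta_n^{\,\theta}$. Both bounds remain true when $X$ is Gaussian with known covariance and $Y$ depends on $X$ through at most $d+1$ linear features.*

If $\kappa_1\le\kappa_2$, the rates are exact, and the exponent for the directions is that of functional linear regression. This is always the case when $2s\gamma\ge d$. If $\kappa_2<\kappa_1$, the linear-model rate is unattainable, even though the hard examples satisfy the linearity condition.

The next theorem explains the restriction in Theorem 1(b).

**Theorem 3.** *Let $\alpha>1$, $r,r'>0$ and $s,s'\ge2$, and let $K$ be sufficiently large. Put $\theta'=2r'/(2r'+1)$ and $\kappa_3=2s(1+\gamma)/(4s+d)$. For some $A>0$,*
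$$\liminf_{n\to\infty}\inf_{\tilde{\mathscr S}}\sup_{P\in\mathcal P(\alpha,r,s)\cup\mathcal P(\alpha,r',s')}P\{\ell_{\mathscr H}(\tilde{\mathscr S},\mathscr S)\ge n^{-\theta'\kappa_3}(\log n)^{-A}\}\ge\frac12.$$

**Corollary 1.** *Let $s_0\ge\max(2,d)$.*

*(a) If $4s_0\gamma\ge d$, then for every compact $\Xi\subset\{\alpha>1,\ r>0,\ s\ge s_0\}$, one estimator attains the rate $n^{-\theta\kappa}$ in $\ell_{\mathscr H}$ on all classes indexed by $\Xi$.*

*(b) If $4s_0\gamma<d$, this region contains two points such that, for large $K$, the minimax rate in $\ell_{\mathscr H}$ over the union of their classes is slower, by a power of $n$, than the rate over either class.*

For example, let $d=1$, $\gamma=0$ and $\alpha=5$. The classes with $(r,s)=(1,2)$ and $(r',s')=(1/2,5)$ have exponents $4/15$ and $5/22$. Their union has exponent at most $2/9$, which is smaller than both.

A rough link acts here as a deterministic error of unknown size in an inverse problem. This recalls the obstruction of Bakushinskii (1984) to regularizing without a known noise level.

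**Remark 4.** If $s\ge2$ and $\gamma>s/d$, Theorem 1 applies with $\gamma$ replaced by $s/d$, since the classes decrease in $\gamma$. It still gives the optimal rate when $s\ge d/\sqrt2$. We leave open the general minimax exponent for $s<\max\{2,\,d\min(\gamma,2^{-1/2})\}$, and the exact logarithmic factor when $\kappa_2<\kappa_1$. Algorithm 1 searches over sets of size exponential in a power of $n$, so we make no claim about practical computation and report no numerical study.

## Supplementary Material

### S1. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** For $y$ between $\tilde G(u)$ and $G(u)$, we have $|f_j(y|u)-\omega_j(u)|\le K_1(\eta+e_I)^\gamma$. Also, $G-\tilde G=p_I^\top a+O(\rho)$ on $I$ for some $a$. Hence
$$\tau-F_j\{\tilde G(u)|u\}=R_j(u)+\omega_j(u)p_I(u)^\top a+O\{\rho+(\eta+e_I)^{1+\gamma}\}.$$
The middle term contributes $\sum_la_l\mathbf c_l$ to $\mathbf c_{q+1}$, which does not affect the determinant. What remains of that column is $(0,\dots,0,\int_IR_1\,d\mu_1)^\top$, up to the stated error. The other columns are bounded, and their first $q$ rows form $A_I$. This proves the expansion. Finally, $0\le\omega_0\le K_1$, and $\omega_0\ge K_1^{-1}$ if $\eta+e_I\le K_1^{-1}$. ∎

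**Proof of Proposition 1.** We choose $c_*$ last, and no constant in Steps 1–4 depends on it. Since $\eta\le c_*^{1/2}$, we may assume that $\eta$ is small.

*Step 1: approximation.* On a cube of $\mathcal D(x)$, $G$ differs from its Taylor polynomial $p_I^\top a_I$ by at most $C(x/N)^{s/d}$. Choose $A_0$ to bound all $|a_I|$.

In case (i), $N\ge\eta^{-2-d/s}$. The Taylor error is then $O(\eta)$ on pilot and check cubes, and $O(\eta^{1+s/d})=O(\eta^{1+\gamma})$ on comparison cubes.

In case (ii), we use $N\ge\eta^{-2-2\gamma}$. The error is $O(\eta^{4s\gamma/d})=O(\eta)$ on check cubes, and $O(\eta^{(1+2\gamma)s/d})=O(\eta^{1+\gamma})$ on comparison cubes.

Fix a block, and let $e^2$ be the average of $(\tilde G-G)^2$ over it. All norms on polynomials of bounded degree are equivalent. Therefore, in both cases, the average over the check cubes or the comparison cubes of the block satisfies
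$$e^2\le\operatorname{avg}e_I^2\le C(e^2+\eta^2).\tag{S.1}$$

*Step 2: the pilot.* Let $\Psi_I=E\hat\Psi_I$. On any cube with Taylor error $O(\eta)$, and for $a$ in a fixed bounded set,
$$c|a-a_I|-C\eta\le|\Psi_I(a)|\le C|a-a_I|+C\eta.\tag{S.2}$$
Indeed, $|R_0|\le\eta$ gives $|\Psi_I(a_I)|\le C\eta$, and $\Psi_I$ is Lipschitz. Moreover,
$$(y-y')\{F_0(y|u)-F_0(y'|u)\}\ge c(y-y')^2$$
for bounded $y$ and $|y'-G(u)|\le1/(2K_1)$. Integration gives $(a-a_I)^\top\{\Psi_I(a)-\Psi_I(a_I)\}\ge c|a-a_I|^2$, and (S.2) follows.

The sets $\{y\le p_I(u)^\top a\}$ form a VC class. For a uniformly bounded class with finite uniform entropy integral, the expected squared supremum of the centered empirical mean of $m$ observations is $O(1/m)$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Conditioning on the Poisson count, whose mean and variance are of order $N|I|$, gives
$$E\sup_a|\hat\Psi_I(a)-\Psi_I(a)|^2\le C/(N|I|).$$
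The minimizer $\hat a_I$ satisfies $|\Psi_I(\hat a_I)|\le|\Psi_I(a_I)|+2\sup_a|\hat\Psi_I-\Psi_I|$. Thus, by (S.2),
$$E(e^2)\le C\eta^2\qquad\text{in case (i)}.\tag{S.3}$$

*Step 3: the check.* Condition on $\tilde G$. Then $E(W|\tilde G)=\bar\Psi^2$, where $\bar\Psi^2$ is the average of $|\Psi_I|^2$ over the check cubes, evaluated at $\tilde G$. By (S.1) and (S.2),
$$ce-C\eta\le\bar\Psi\le C(e+\eta).$$
The block has of order $\eta^{-4\gamma}$ independent check cubes. Each inner product has variance at most $C(|\Psi_I|^2\eta^{2-2\gamma}+\eta^{4-4\gamma})$. Hence
$$\mathrm{var}(W|\tilde G)\le C(\bar\Psi^2\eta^2+\eta^4).$$
In case (i), (S.3) now gives $E|W|\le C\eta^2$. Choose $A_1$ so that $P(W>A_1\eta^2)\le0.05$ in that case. Next choose $A_2$ so large that $P(e>A_2\eta)\le0.05$ in case (i) and, by Chebyshev's inequality in both cases,
$$P(W\le A_1\eta^2\mid\tilde G)\le0.05\qquad\text{whenever }e>A_2\eta.\tag{S.4}$$

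*Step 4: the comparison.* Condition on a pilot with $e\le A_2\eta$. On a comparison cube, the columns $\hat{\mathbf c}_l$ are independent. Their means are $\mathbf c_l$ times the factor $\eta N|I|/(q+4)\asymp1$. By multilinearity, the expected determinant is the determinant of these means.

By (S.1) and $1+\gamma\le2$, the error in Lemma 1 has average $O(\eta^{1+\gamma})=O(c_*t)$. For small $c_*$, at least half of the cubes satisfy $\eta+e_I\le K_1^{-1}$. So there is $c_0>0$ such that
$$|E(\xi|\tilde G)|\le Cc_*t\ \text{ under }H_0,\qquad E(\xi|\tilde G)\ge c_0t-Cc_*t\ \text{ under }H_1.$$
Conditionally, $E|\hat{\mathbf c}_l|^2\le C$ for $l\le q$, and $E|\hat{\mathbf c}_{q+1}|^2\le C(\eta+e_I^2+t^2)$. The block has of order $\eta^{-1-2\gamma}$ independent comparison cubes. Hadamard's inequality therefore gives
$$\mathrm{var}(\xi|\tilde G)\le C\eta^{1+2\gamma}(\eta+t^2)\le Cc_*^{1/2}t^2.$$
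For small $c_*$, $\xi$ falls on the wrong side of $c_0t/2$ with conditional probability at most $0.05$.

*Step 5: the vote.* Under $H_0$, Step 4 and (S.4) show that a block votes incorrectly with probability at most $0.05$, in both cases. Under $H_1$ in case (i), that probability is at most $0.15$. There are at least $2^{-d}c_*^2Nt^2$ independent blocks. Hoeffding's inequality completes the proof. ∎

### S2. Proof of Theorem 1

All constants and $o(1)$ terms below are uniform over $\Xi$ and the corresponding classes. Put $m_*=\lfloor n^{1/(\nu+1)}\rfloor$, $\sigma_*=\sigma_{m_*}$ and $\epsilon=m_*^{-\alpha}$. Then $\sigma_*\asymp m_*^{-\nu/2}\asymp n^{-\kappa_1}$ and $m_*\le\bar m=o(n^{1/2})$.

*Step 1: a good candidate.* Assumption 1 gives $E\langle b,X\rangle^4\le C\|b\|_\Sigma^4$. Write $\Sigma_\epsilon=\Sigma+\epsilon I$. In the Hilbert–Schmidt norm,
$$E\|\Sigma_\epsilon^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\epsilon^{-1/2}\|_{HS}^2\le\frac Cn\Big(\sum_j\frac{\lambda_j}{\lambda_j+\epsilon}\Big)^2\le\frac{Cm_*^2}n\to0.$$
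Likewise, $E\|\hat\Sigma-\Sigma\|_{HS}^2\le C/n$. Given the first third, the $\|\cdot\|_n$-Gram matrix of a $\|\cdot\|_\Sigma$-orthonormal basis of $E_{\bar m}$ has mean squared error at most $C\bar m^2/n$. Hence, with probability tending to one,
$$|\langle b,(\hat\Sigma-\Sigma)b\rangle|\le o(1)\langle b,\Sigma_\epsilon b\rangle\ \ (b\in\mathscr H),\qquad\|\hat\Sigma-\Sigma\|_{HS}=o(\epsilon^{r+1/2}),$$
and $\|b\|_n=\{1+o(1)\}\|b\|_\Sigma$ uniformly on $E_{\bar m}$. From now on, condition on the first two thirds and on this event.

By the min-max principle, the eigenvalues of $\hat\Sigma$ satisfy $\hat\lambda_k\asymp k^{-\alpha}$ for $k\le m_*+1$. Also, $\Sigma\le2(\hat\Sigma+\epsilon I)$. Consequently, for $k\le m_*$,
$$\|b\|\le Ck^{\alpha/2}\|b\|_\Sigma\ \ (b\in E_k),\qquad\|b\|_\Sigma\le Ck^{-\alpha/2}\|b\|\ \ (b\perp E_k).\tag{S.5}$$

We claim that $\|(\hat\Sigma+\epsilon I)^{-r}\Sigma^r\|\le C$. For $r\le1/2$, this follows from the operator monotonicity of $x^{2r}$. For $r>1/2$, it suffices to show $\|\Sigma^r-\hat\Sigma^r\|\le C\epsilon^r$. This follows from
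$$\|\Sigma^r-\hat\Sigma^r\|\le C\|\Sigma-\hat\Sigma\|_{HS}^{\min(r,1)}.$$
For $r\le1$, the last inequality is again a consequence of operator monotonicity. For $r>1$, expand in the two eigenbases and use that $x^r$ is Lipschitz on bounded intervals.

Let $\Pi_k$ be the $\mathscr H$-orthogonal projection onto $E_k$. The claim and (S.5) give, for $k\le m_*$,
$$\|\beta_j-\Pi_k\beta_j\|\le Ck^{-\alpha r},\qquad\|\beta_j-\Pi_k\beta_j\|_\Sigma\le Ck^{-\nu/2}.\tag{S.6}$$
Put $\bar\beta_j=\Pi_{m_*}\beta_j$. Since $1\le m_*^{\nu_{m_*}-\nu}=n/m_*^{\nu+1}\le C$, their span satisfies (4.1) at level $m_*$ for a suitable $C_0$. Some $\mathscr T_*\in\mathcal N_{m_*}$ lies within $\sigma_*$ of this span. Projecting the $\bar\beta_j$ onto $\mathscr T_*$ in $\|\cdot\|_n$ gives a basis $\beta_j^*$ with
$$\|\beta_j^*-\beta_j\|_\Sigma\le C\sigma_*.$$
Its $\|\cdot\|_n$-Gram matrix is $I+o(1)$.

*Step 2: comparisons involving $\mathscr T_*$.* The Poisson count exceeds the available sample with probability tending to zero. We may therefore treat the retained data as a Poisson process.

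Consider a pair $(\mathscr T,\mathscr T')$ from line 5 of the algorithm, one member of which is $\mathscr T_*$. Write
$$(\langle\beta_j^*,X\rangle)_{j\le d}=\Lambda Z=MU+\Theta V,\qquad H(z)=g(\Lambda z).$$
Then $\Lambda\Lambda^\top=I+o(1)$. If $\mathscr T=\mathscr T_*$, then $\Theta=0$. If $\mathscr T'=\mathscr T_*$, then $\|\Theta\|=\{1+o(1)\}D$.

Since $\mathrm{var}(Z)=I+o(1)$, the density of $Z$ is bounded above and below on $|z|\le2\varrho$. On this ball,
$$E(|\langle b,X\rangle|\mid Z=z)\le C\|b\|_\Sigma.$$
To see this, subtract the linear regression of $\langle b,X\rangle$ on $Z$. Apply Assumption 1 to the standardized version of $Z$ together with the standardized residual, a vector of dimension at most $2d+1$.

Thus $\Delta=|L(X)-\Lambda Z|$ has conditional mean $O(\sigma_*)$ on the ball. There $|\Lambda z|\le5\varrho/2$, so $\min\{1,|Q_\tau(Y|X)-H(Z)|\}\le C\Delta$. Let $F(\cdot|z)$ and $f(\cdot|z)$ describe $Y$ given $Z=z$. Averaging Assumption 3 and using Markov's inequality, we obtain
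$$|F\{H(z)|z\}-\tau|\le C\sigma_*,\qquad f(y|z)\ge\frac1{2K}\ \text{ for }|y-H(z)|\le\frac1{2K}.\tag{S.7}$$
The upper bound and the Hölder condition are also preserved by averaging.

For two cubes in line 6, let $v_0$ be the center of $J_0$, and put $G(u)=H(u,v_0)$. On $I\times J_0$, $|H-G|\le Cw\|\Theta\|$. For small $w$, the rescaled problem is therefore $K_1$-regular, with $K_1$ independent of $w$, and
$$|R_0|\le C(w\|\Theta\|+\sigma_*).\tag{S.8}$$
If $\mathscr T=\mathscr T_*$, then $H=G$ on both cubes, and $|R_1|\le C\sigma_*$ as well.

Suppose instead that $\mathscr T'=\mathscr T_*$. Choose unit vectors with $\Theta\mathbf e'=\|\Theta\|\mathbf e$. By (3.1), after changing both signs if necessary, there is a point $|x_0|\le\varrho$ with $\mathbf e^\top\nabla g(x_0)\ge K^{-1}$. For a small constant $\varrho_0\le\varrho/4$, put
$$z_0=\Lambda^\top(\Lambda\Lambda^\top)^{-1}x_0,\qquad z_1=z_0+\varrho_0(0,\mathbf e').$$
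We have $|z_0|\le3\varrho/2$. For small $w$, the grid cubes $I\times J_0$ and $I\times J_1$ containing these points are among those used in line 6. On $I\times J_1$, the mean value theorem gives
$$H(u,v)-G(u)=\|\Theta\|\,\nabla g(\bar x)^\top\{\varrho_0\mathbf e+O(w)\},\qquad|\bar x-x_0|\le C(\varrho_0+w).$$
Since $\nabla g$ is Lipschitz, we can fix $\varrho_0$ so that $cD\le H-G\le CD$ there for all small $w$. By (S.7), there is $c_1\in(0,1]$, independent of $w$, with
$$2c_1D-C\sigma_*\le R_1\le C(D+\sigma_*).\tag{S.9}$$

Fix this $c_1$, and enlarge $K_1$ so that the upper bound in (S.9) is at most $K_1c_1D$ when $D\ge\sigma_*$. Take the constants of Proposition 1. Then choose $w$ small, and finally a large integer $C_*$.

By (S.8) and (S.9), $H_0$ holds for every pair of cubes if $\mathscr T=\mathscr T_*$, and $H_1$ holds for some pair if $\mathscr T'=\mathscr T_*$. The number of pairs of cubes is bounded, $N\asymp n$, and $c_*t\ge N^{-1/2}$. Hence, for a candidate $\mathscr T$ of level $m$ at distance $D\ge C_*\sigma_{\max(m,m_*)}$ from $\mathscr T_*$, each of the following fails with probability at most $C\exp(-cnD^2)$:

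- (A) If $D\ge C_*n^{-\kappa_2}$, then $\mathscr T_*$ beats $\mathscr T$, and $\mathscr T$ does not beat $\mathscr T_*$.
- (B) If $s\ge d$ and $4s\gamma\ge d$, then $\mathscr T$ does not beat $\mathscr T_*$.

These constants $c,C$ do not depend on $C_*$.

*Step 3: the predictors.* Two subspaces at distance $x$ have orthonormal frames within $\sqrt2x$ in operator norm, and one frame may be prescribed. Conversely, the distance between subspaces is at most the distance between any of their orthonormal frames. A volume comparison in $\mathbb R^{m\times d}$ shows that an $\ell_n$-ball of radius $(j+1)\sigma_m$ contains at most $(Cj)^{dm}$ members of $\mathcal N_m$.

For the candidates above, $nD^2\ge m_*$. The probability that (A) or (B) fails for any of them is thus at most
$$Ce^{-cm_*/2}\sum_{m>d}\sum_{j\ge C_*}(Cj)^{dm}e^{-cj^2m/2},$$
which tends to zero if $C_*$ is large.

Off this event, $\mathrm{Cr}(\mathscr T_*)\le C_*n^{-\kappa}$. If $\hat m$ is the level of $\hat{\mathscr S}$, then
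$$C_*\sigma_{\hat m}\le\mathrm{Cr}(\hat{\mathscr S})\le C_*n^{-\kappa}.$$
If $\ell_n(\hat{\mathscr S},\mathscr T_*)$ exceeded $C_*n^{-\kappa}$, then $\mathscr T_*$ would beat $\hat{\mathscr S}$ by (A), contradicting this bound.

Let $\hat\beta_j$ be the $\|\cdot\|_n$-projection of $\bar\beta_j$ onto $\hat{\mathscr S}$. It follows that $\|\hat\beta_j-\beta_j\|_\Sigma\le Cn^{-\kappa}$. As the $\beta_j$ are $\|\cdot\|_\Sigma$-orthonormal, this proves (a).

*Step 4: the directions.* Under either condition in (b), $\hat m\le m_*$. If $\nu=\underline\nu$, this holds because $\bar m=m_*$. Otherwise, (B) gives $\mathrm{Cr}(\mathscr T_*)=C_*\sigma_*$, so $\sigma_{\hat m}\le\sigma_*$.

Hence $\nu_{\hat m}\ge\nu$, and $b=\hat\beta_j-\bar\beta_j$ belongs to $E_{m_*}$. By (4.1), (S.6) and Step 3,
$$\|b\|_n\le Cn^{-\kappa},\qquad\mathrm{dist}_n(b,E_k)\le Ck^{-\nu/2}\quad(k\le m_*).$$
Let $b_i$ be the $\|\cdot\|_n$-projection of $b$ onto $E_{\min(2^i,m_*)}$, with $b_{-1}=0$. By (S.5),
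$$\|b\|\le\sum_{i\ge0}\|b_i-b_{i-1}\|\le C\sum_{i\ge0}2^{i\alpha/2}\min(n^{-\kappa},2^{-i\nu/2})\le Cn^{-\kappa(1-\alpha/\nu)}=Cn^{-\theta\kappa}.$$
By (S.6), $\|\bar\beta_j-\beta_j\|\le Cn^{-\theta\kappa_1}$. Finally, if $\|\sum_ja_j\beta_j\|=1$, then $|a|=\|\sum_ja_j\beta_j\|_\Sigma\le K^{1/2}$. This gives the bound on $\ell_{\mathscr H}$. ∎

### S3. Proof of Theorem 2

#### S3.1 A Gaussian submodel and the first term

Let $X$ be Gaussian with $\lambda_j=j^{-\alpha}$, and put $e_j=j^{\alpha/2}\phi_j$. The variables $\langle e_j,X\rangle$ are independent standard normal, and $\|\Sigma^{-r}e_j\|=j^{\nu/2}$.

For $b\in\mathrm{span}\{e_j:j>d\}$ with $\|b\|\le1$, let $\mathscr S_b$ and $L_b$ correspond to the directions
$$(e_1+b)/(1+\|b\|_\Sigma^2)^{1/2},\ e_2,\dots,e_d.$$
Computing the angle between $e_1+b$ and $e_1+b'$ gives
$$\ell_\Sigma(\mathscr S_b,\mathscr S_{b'})\ge\tfrac12\|b-b'\|_\Sigma,\qquad\ell_{\mathscr H}(\mathscr S_b,\mathscr S_{b'})\ge\tfrac12\|b-b'\|.\tag{S.10}$$

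Let $g_0(u)=|u|^2/2$ and $Y=g_0\{L_b(X)\}+\varepsilon$, where $\varepsilon$ is an independent normal variable with unit variance and $\tau$th quantile zero. Take $m=\lceil n^{1/(\nu+1)}\rceil$ and, for a small constant $a$,
$$b=an^{-1/2}\sum_{j=m+1}^{2m}v_je_j,\qquad v\in\{0,1\}^m.$$
Then $\|\Sigma^{-r}b\|\le C$, so these laws belong to the class for large $K$. The Kullback–Leibler divergence of the sample law from the one with $b=0$ is at most $Cn\|b\|_\Sigma^2\le Ca^2m$.

The Varshamov–Gilbert lemma supplies at least $2^{m/8}$ vectors $v$ with pairwise Hamming distances at least $m/8$. By (S.10), their subspaces are separated by $cn^{-\kappa_1}$ in $\ell_\Sigma$ and by $cn^{-\theta\kappa_1}$ in $\ell_{\mathscr H}$. Fano's inequality bounds the probability of misidentifying $v$ below by $1-Ca^2-o(1)$; see Tsybakov (2009, Chapter 2) for both results. Taking $a$ small proves the first term.

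#### S3.2 An interpolation lemma

For the second term, the link is perturbed by bumps with random amplitudes. The bumps must overlap, because a gap between them would expose the subspace. The next lemma deals with the overlap.

**Lemma 2.** *For each integer $M\ge2$, there is a constant $B$ with the following property. For every integer $J\ge2$, there are finite sets $\mathcal A_1,\dots,\mathcal A_M\subset[0,1]$ and labels $\iota_i:\mathcal A_i\to\{0,1\}$ such that:*

*(a) the two label classes of $\mathcal A_i$ carry probability measures $\pi_{i0},\pi_{i1}$ whose moments of orders below $J$ agree;*

*(b) for every probability vector $\mu\in\mathbb R^M$, there are an index $i$ with $\mu_i>0$, a real polynomial $T$ and a smooth function $\psi$ supported in $[-1,2]$ for which*
$$T(a_i)+\psi(y)=\iota_i(a_i)\qquad\text{whenever }a\in\textstyle\prod_k\mathcal A_k\text{ and }|y-\mu^\top a|\le J^{-B}.$$

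*Moreover, $\|\psi\|_{C^2}\le J^B$, $|T(x)|\le J^B$ for complex $|x|\le2$, and $(i,T,\psi)$ is a measurable function of $\mu$ taking finitely many values.*

**Proof.** Let each $\mathcal A_i$ consist of $J+1$ uniform random points, all independent. Call a list of pairs $(a^l,\bar a^l)$, $l=1,\dots,M$, of elements of $\prod_k\mathcal A_k$ *fresh in coordinate $i$* if each $a_i^l$ differs from $\bar a_i^l$ and from all $a_i^k,\bar a_i^k$ with $k<l$. Form the $M\times M$ matrix with rows $a^l-\bar a^l$.

Fix the indices of the points in a fresh list. Each entry of column $i$ involves a new uniform variable, so this column has a density bounded by one on $[-1,1]^M$. It is independent of the other columns, whose span lies in a hyperplane. The probability that it lies within $M^{3/2}\omega$ of that span is therefore at most $C\omega$.

There are at most $M(J+1)^{2M^2}$ choices of coordinate and indices. For $\omega=J^{-B_0}$ with $B_0=B_0(M)$ large, we can thus fix a realization in which none of these events occurs and the points of each $\mathcal A_i$ are $\omega$-separated.

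The divided-difference weights $\prod_{x'\in\mathcal A_i\setminus\{x\}}(x-x')^{-1}$, $x\in\mathcal A_i$, annihilate polynomials of degree below $J$. Label the points by the signs of these weights, and normalize the positive and negative parts. This proves (a).

For (b), choose $i$ with $\mu_i\ge1/M$. Call $(a,\bar a)$ a *collision* if $|\mu^\top(a-\bar a)|\le\omega$ and $a_i\ne\bar a_i$. Let $S$ be the set of $i$th coordinates that occur in collisions. If $|S|>2M-2$, we could successively choose $M$ collisions forming a fresh list. Their matrix maps $\mu$ to a vector of norm at most $M^{1/2}\omega$. Its $i$th column would then lie within $M^{3/2}\omega$ of the span of the others, which was excluded. Hence $|S|\le2M-2$.

Let $T$ be the Lagrange polynomial interpolating $\iota_i$ on $S$, with $T=0$ if $S$ is empty. Then $|T(x)|\le C\omega^{-2M}$ for $|x|\le2$. If $|\mu^\top(a-\bar a)|\le\omega$, the residual $\iota_i(a_i)-T(a_i)$ is the same for $a$ and $\bar a$, since either $a_i=\bar a_i$ or both residuals vanish.

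We may therefore define a step function equal to this residual on each interval $|y-\mu^\top a|\le\omega/2$, and zero elsewhere. Mollify it with a kernel supported in $[-\omega/6,\omega/6]$ to obtain $\psi$. The identity in (b) holds with tolerance $\omega/3$, and $\|\psi\|_{C^2}\le C\omega^{-2M-2}$.

The same triple works, with tolerance $\omega/6$, for all probability vectors within $\omega/6$ of $\mu$ in the $\ell_1$ norm. A finite net of the simplex gives the measurable choice. ∎

#### S3.3 The second term

*The links.* Take $M=2^d$ and $J=\lceil2\log_2n\rceil$ in Lemma 2. Set
$$h=n^{-1/(2s+d)},\quad\eta=h^s,\quad t=\eta^{1+\gamma}(\log n)^{-B-3},\quad j=\lfloor t^{-2/\nu}\rfloor,\quad b=te_j.$$
Then $\|\Sigma^{-r}b\|\le1$, $\|b\|_\Sigma=t$ and $\|b\|\asymp t^\theta$. Let $U=L_0(X)$, $U'=L_b(X)$ and $Z=(U,\langle e_j,X\rangle)$. The vector $U'$ is a function of $Z$, and $|u'-u|\le Ct\log n\le h$ when $|z|\le\log n$.

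Choose a smooth $\Phi\ge0$, supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\Phi(u-k)=1$. For bounded amplitudes $a=(a_k)$, define
$$\zeta_a(u)=\sum_ka_k\Phi(u/h-k),\qquad g_a=g_0+\eta\zeta_a,\qquad\Delta_a(z)=g_a(u')-g_a(u).$$
These links satisfy Assumption 2 for large $K$ and $n$, because $\eta=h^s$ and $\eta/h\to0$. On $|z|\le\log n$,
$$J^B|\Delta_a(z)|\le CJ^Bt\log^2n=o(\eta^{1+\gamma}).\tag{S.11}$$

Give $k$ the color $k\bmod2$, so that there are $M$ colors. At each $u$, at most one bump of each color is nonzero, and their values form a probability vector $\mu(u)$. Let $(i,T,\psi)$ be its triple from Lemma 2, and let $k(u)$ index the nonzero bump of color $i$.

*The conditional laws.* Put $y_0=\min(\tau,1-\tau)/4$. Fix a distribution function $F^\circ$ with $F^\circ(0)=\tau$, whose density is smooth, compactly supported and equal to one on $[-2y_0,2y_0]$. Let $\chi$ be smooth, supported in that interval and equal to one on $[-y_0,y_0]$.

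For $|z|\le\log n$, let $Y-g_0(u)$ have the conditional distribution function
$$F_a(y|z)=F^\circ(y)-\chi(y)\big[\eta\zeta_a(u)+\{T(a_{k(u)})+\psi(y/\eta)\}\Delta_a(z)\big].$$
For large $n$, its derivative differs from that of $F^\circ$ by
$$-\chi'(y)\{\eta\zeta_a(u)+T(a_{k(u)})\Delta_a(z)\}-\eta^{-1}\psi'(y/\eta)\Delta_a(z).\tag{S.12}$$
By (S.11), both the supremum and the $\gamma$-Hölder seminorm of (S.12) tend to zero. So $F_a$ is a distribution function for every $a\in[0,1]^{\mathbb Z^d}$, and its density is at least $1/2$ on $[-2y_0,2y_0]$.

Under prior $\iota\in\{0,1\}$, draw the $a_k$ independently, using $\pi_{i\iota}$ for bumps of color $i$. At $y=\eta\zeta_a(u)+\iota\Delta_a(z)$, Lemma 2 and (S.11) give $T(a_{k(u)})+\psi(y/\eta)=\iota$. Thus $F_a(y|z)=\tau$. The conditional quantile of $Y$ is exactly $g_a(u)$ under prior 0, and exactly $g_a(u')$ under prior 1.

For $|z|>\log n$, let $Y$ equal $g_a(u)$ or $g_a(u')$, respectively, plus noise with law $F^\circ$. The priors are then supported on $\mathcal P(\alpha,r,s)$, with subspaces $\mathscr S_0$ and $\mathscr S_b$. Under both, $Y$ depends on $X$ only through $Z$.

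*Closeness of the mixtures.* Since $nP(|Z|>\log n)\to0$, we may replace the conditional law on $|z|>\log n$ by a fixed one, at a cost of $o(1)$ in total variation. The two priors then mix the same family of densities. This family involves at most $C(h^{-1}\log n)^d\le n$ amplitudes.

Fix all amplitudes except $a_k$, with values in $[0,1]$. Let $f^{(x)}$ be the one-observation density with $a_k=x$, relative to $P_X\times dy$. It is a polynomial in $x$, so it is defined for complex $|x|\le2$, and it integrates to one.

The difference $f^{(x)}-f^{(0)}$ vanishes unless $|u-hk|_\infty\le2h$ and $|y|\le2y_0$. Changing $a_k$ changes $\Delta_a$ by at most $C\eta h^{-1}t\log n$. By (S.11) and (S.12),
$$|f^{(x)}-f^{(0)}|\le C\eta+C(\eta/h)1\{|y|\le2\eta\}.$$
Since $s\ge2$, we have $\eta\le h^2$, and so
$$\int\frac{|f^{(x)}-f^{(0)}|^2}{f^{(0)}}\le Ch^d(\eta^2+\eta^3h^{-2})\le\frac Cn.$$
By the Cauchy–Schwarz inequality, the $n$-fold product $\mathcal L(x)$ of $f^{(x)}$ has $L^1$ norm at most $(1+C/n)^{n/2}\le C$ on $|x|\le2$.

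Write $\mathcal L(x)=\sum_l\mathcal L_lx^l$. Cauchy's formula gives $\|\mathcal L_l\|_1\le C2^{-l}$. The two priors for $a_k$ lie on $[0,1]$ and share their moments of orders below $J$. Exchanging them therefore changes the mixture by at most $C2^{-J}\le Cn^{-2}$ in $L^1$.

Exchanging the priors one amplitude at a time shows that the two full mixtures have total variation distance $o(1)$. Any test between them has errors summing to at least $1-o(1)$. By (S.10), their subspaces are at distance at least $t/2$ in $\ell_\Sigma$ and $ct^\theta$ in $\ell_{\mathscr H}$. Since $t=n^{-\kappa_2}(\log n)^{-B-3}$, the theorem follows. ∎

### S4. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Keep the notation of Section S3, but now put
$$h=(n\log n)^{-2/(4s+d)},\quad\eta=h^s,\quad t=\eta^{1+\gamma}(\log n)^{-3},\quad j=\lfloor t^{-2/\{\alpha(2r'+1)\}}\rfloor,\quad b=te_j.$$
Then $\|\Sigma^{-r'}b\|\le1$ and $\|b\|\asymp t^{\theta'}$. Let $\Delta(z)=g_0(u')-g_0(u)$, which is $o(\eta^{1+\gamma})$ on $|z|\le\log n$. Let the $a_k$ be independent symmetric random signs.

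Fix a smooth $\psi_0$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Since $P\{\zeta_a(u)=1\}\ge2^{-M}$, the mean $m(u)=E\psi_0\{\zeta_a(u)\}$ is at most $1-2^{-M}$. Thus
$$\psi_u=\{\psi_0-m(u)\}/\{1-m(u)\}$$
has bounded $C^2$ norm, equals one on $[-1/4,1/4]$, and satisfies $E\psi_u\{\zeta_a(u)\}=0$.

For $|z|\le\log n$, define conditional distribution functions of $Y-g_0(u)$ by
$$F_*(y|z)=F^\circ(y)-\chi(y)\psi_u(y/\eta)\Delta(z),\qquad F_a(y|z)=F_*(y|z)-\chi(y)W_a(z),$$
where $W_a(z)=\eta\zeta_a(u)-\psi_u\{\zeta_a(u)\}\Delta(z)$. As in (S.12), their densities satisfy Assumption 3. Substitution shows that the conditional quantiles of $Y$ are $g_0(u')$ and $g_a(u)$, respectively.

Extend the laws to $|z|>\log n$ as before. The first law belongs to $\mathcal P(\alpha,r',s')$ and has subspace $\mathscr S_b$. The others belong to $\mathcal P(\alpha,r,s)$ and have subspace $\mathscr S_0$. At a cost of $o(1)$ in total variation, we again make them agree on $|z|>\log n$.

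We have $f_a-f_*=-\chi'(y)W_a(z)$, with $EW_a(z)=0$ and $|W_a|\le C\eta$. Let $a'$ be an independent copy of $a$. The second moment of the likelihood ratio of the mixture to the first sample law is
$$E\Big(1+\sum_IS_I\Big)^n\le E\exp\Big(n\sum_IS_I\Big),\qquad S_I=\int_{u\in I}\frac{(f_a-f_*)(f_{a'}-f_*)}{f_*},$$
where $I$ runs over the lattice cubes of side $h$.

Each $S_I$ is centered and bounded in absolute value by $C\eta^2P(U\in I)$. It depends only on the signs at the vertices of $I$, so cubes of the same parity give independent variables. Hölder's inequality over the $2^d$ parity classes, followed by Hoeffding's lemma, bounds the second moment by
$$\exp\Big\{Cn^2\eta^4\sum_IP(U\in I)^2\Big\}\le\exp(Cn^2h^{4s+d})\to1.$$
The total variation distance therefore tends to zero. By (S.10), $\ell_{\mathscr H}(\mathscr S_0,\mathscr S_b)\ge ct^{\theta'}$. Since $t=n^{-\kappa_3}(\log n)^{-\kappa_3-3}$, the theorem follows. ∎

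**Proof of Corollary 1.** Part (a) is Theorem 1(b).

For (b), take $s=s_0$ and $s'>2s_0$. The condition $4s_0\gamma<d$ is equivalent to $\kappa_3<1/2$. Also, $\kappa_3$ is the value of $\kappa_2$ at smoothness $2s_0$, so it is smaller than the value at $s'$.

Choose $\alpha>1$ with $\alpha/(2\alpha+2)>\kappa_3$. The exponent $\kappa'$ of $\mathcal P(\alpha,r',s')$ then exceeds $\kappa_3$ for every $r'>0$. Take $r=1$, and take $r'$ so small that $\theta'\kappa_3<\theta\kappa$. Now
$$\theta'\kappa_3<\min(\theta\kappa,\theta'\kappa').$$
Theorem 1, applied to each class separately, and Theorem 3 give the conclusion. ∎

## References

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics* **24(4)**, 181–182.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42**, 273–325.

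Caponnetto, A., and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* **7**, 331–368.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *The Annals of Statistics* **39**, 1720–1747.

Chen, R., Tian, S., Huang, D., Lin, Q., and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Choi, C. F., Tang, Y., and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Christou, E. (2020). Central quantile subspace. *Statistics and Computing* **30**, 677–695.

Christou, E., Solea, E., Wang, S., and Song, J. (preprint). Sufficient dimension reduction for the conditional quantiles of functional data. *Statistica Sinica*, doi:10.5705/ss.202024.0211.

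Ferré, L., and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

Hall, P., and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.

Kong, E., and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *The Annals of Statistics* **42**, 1657–1688.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics* **1**, 38–53.

Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory* **19**, 1–31.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

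Li, B., and Song, J. (2022). Dimension reduction for functional data based on weak conditional moments. *The Annals of Statistics* **50**, 107–128.

Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics* **42**, 382–412.

Newey, W. K., and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics* **34**, 229–253.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, S. (2026). *Dimension Reduction of Conditional Quantiles for Functional Data with Its Extension*. Ph.D. dissertation, University of North Carolina at Charlotte.
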